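# Slow Switching Suffices: Matching Every Learner in Finite MDPs without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in reinforcement learning is how often a learner has to change its policy. We study it in tabular Markov decision processes (MDPs) explored along a single trajectory, with no resets and no connectivity assumption. Existing low-switching guarantees are proved for one algorithm at a time. We show that *every* learner can be replaced by one that runs deterministic stationary policies and changes them only $\mathrm{poly}(S,A,\log T,1/\epsilon)$ times in $T$ steps. The expected cumulative cost increases by at most $\epsilon$ times the original learner's cost from its worst initial state, plus a negligible term. This holds simultaneously for all MDPs, all nonnegative costs and all times up to $T$.

Consequently, any bound on the expected non-stationary regret in discounted MDPs converts into a bound on the stationary regret of Ji and Li (2023), up to a factor $1+\epsilon$ and a term polylogarithmic in $T$. We also show that $\Omega(SA\log T)$ switches are necessary for large $T$, and that their timing must depend on the data. The result is information-theoretic, and the learner we construct is not computationally efficient.

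## 1 Introduction

An online learner may let each action depend on everything it has seen. Many algorithms use little of this freedom: they fix a stationary policy, run it for a while, and then recompute it. If a discounted MDP is known, nothing is lost, because some stationary policy is optimal. If it is unknown, an optimal learner acts on a posterior distribution that moves after every sample, and it is unclear what holding the policy fixed costs.

The question is hardest without resets. A single action may then take the learner permanently to another part of the state space. Postponing an update, or collecting a few extra samples, can change the whole future of the run.

### 1.1 Regret in Infinite-Horizon MDPs

Two notions of regret are used for discounted MDPs. The *non-stationary* regret (He et al., 2021; see also Liu and Su, 2020) compares the optimal value at the current state with what the learner itself goes on to collect. The *stationary* regret (Ji and Li, 2023) compares it with the value of the policy currently deployed, as if learning stopped at that moment.

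Ji and Li gave the first model-free algorithm with regret $\widetilde O(\sqrt{SAT/(1-\gamma)^3})$. They observed that no general conversion between the two notions is available, and the same gap is noted by Zamir et al. (2026). They did show that the two nearly agree for a learner that rarely changes its policy.

### 1.2 Slow Switching

The main device of Ji and Li is to switch the policy slowly, at times chosen from the data. Their algorithm does so $\widetilde O(T^{1/4})$ times, and other algorithms switch even less often (Table 1).

Each such result shows that one particular guarantee is compatible with few switches. It says nothing about a learner that attains an exact minimax constant, exploits the structure of a special class of MDPs, or uses prior knowledge to avoid traps. For such learners, constant adaptation might have been essential.

| Work | Applies to | Setting | Switches, as a function of $T$ |
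|---|---|---|---|
| Bai et al. (2019) | one algorithm | episodic | $O(\log T)$ |
| Qiao et al. (2022) | one algorithm | episodic | $O(\log\log T)$ |
| Ji and Li (2023) | one algorithm | no resets | $\widetilde O(T^{1/4})$ |
| Zamir et al. (2026) | one algorithm | no resets | $O(\log T)$ |
| **Theorem 1** | **every learner** | **no resets** | $\mathrm{polylog}(T)$ |
| **Theorem 2** (lower bound) | any conversion that covers every learner | no resets | $\Omega(\log T)$ |

*Table 1: Low-switching guarantees in tabular MDPs.*

### 1.3 Summary of Contributions

This leads to the following question.

> *Without resets, can a learner gain anything substantial by changing its policy frequently?*

We show that it cannot.

**Theorem (informal).** *For every learner there is another one with at most $\mathrm{poly}(S,A,\log T,1/\epsilon)$ switches. On every MDP, its expected cost from the worst initial state is at most $1+\epsilon$ times that of the first, up to a negligible additive term.*

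The formal statement is in Section 4, together with the conversion between the two regrets and the lower bounds.

### 1.4 Related work

**Low-switching algorithms.** Recomputing the policy when a visit count doubles is standard (Jaksch et al., 2010), and Xiong et al. (2023) give a framework for rare switches under function approximation. Graves and Lai (1997) attain optimal logarithmic regret with rare switches when all policies are uniformly recurrent. For stochastic bandits, Simchi-Levi and Xu (2019) determine how the minimax rate depends on the switching budget. With adversarial rewards, switching costs change the minimax rate (Dekel et al., 2014), so no analogue of our theorem holds there.

**Reductions for arbitrary learners.** The closest reduction we know is the queueing technique of Joulani et al. (2013) for bandits with delayed feedback. Section 3.1 explains why it does not carry over.

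**Piecewise constant controls.** Krylov (1999) showed that controlled diffusions can be controlled almost optimally by piecewise constant controls, and Jakobsen et al. (2019) improved the rate. We borrow Krylov's idea of mollifying the value function of the *restricted* problem and showing that it nearly satisfies the Bellman inequality of the unrestricted one. Those results concern known diffusions with Lipschitz data. Here the model is unknown, the state jumps by a large amount at every step, and the error must be small relative to a cost that may be far below $T$.

## 2 Problem Formulation

### 2.1 Markov Decision Processes

An MDP $M=(P,r)$ has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a transition kernel $P$, and a deterministic reward function $r:\mathcal S\times\mathcal A\to[0,1]$. For a discount factor $\gamma\in(0,1)$, let $H=1/(1-\gamma)$. We write $V^\pi$, $V^\star$ and $Q^\star$ for the usual discounted value functions.

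### 2.2 Online Learning without Resets

A *learner* knows $\mathcal S$ and $\mathcal A$ and observes an initial state $s_1$. At step $k$ it chooses a policy $\pi_k:\mathcal S\to\mathcal A$ as a randomized function of the past. It plays $a_k=\pi_k(s_k)$ and observes $r(s_k,a_k)$ and $s_{k+1}\sim P(\cdot\mid s_k,a_k)$. Every history-dependent rule for choosing actions can be written in this form.

The learner *switches* at step $k\ge2$ if $\pi_k\ne\pi_{k-1}$. A *$B$-switch learner* never switches more than $B$ times.

### 2.3 Problem: Matching a Given Learner

For a cost function $c:\mathcal S\times\mathcal A\to[0,1]$, let
$$C_t(\mathsf L;M,c,s)=\mathbb E\sum_{k=1}^t c(s_k,a_k)$$
be the expected cost of the learner $\mathsf L$ in $M$ from $s_1=s$. The cost is not observed, and it may depend on $M$ in any way. The main example is the normalized gap $c(s,a)=(V^\star(s)-Q^\star(s,a))/H$.

Let $V_k$ be the expectation of $\sum_{j\ge0}\gamma^jr(s_{k+j},a_{k+j})$ given the history up to $s_k$. The two regrets are
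$$\mathrm{Regret}(t)=\sum_{k=1}^t\big(V^\star(s_k)-V^{\pi_k}(s_k)\big),\qquad \mathrm{Regret}_{\rm NS}(t)=\sum_{k=1}^t\big(V^\star(s_k)-V_k\big).$$

**Remark 1.** For a fixed learner the two regrets are incomparable. Take a cycle of $S\ge H$ states in which both actions move forward, one with reward 1 and one with reward 0.

- If $\pi_k$ picks the rewarding action only at $s_k$, then $\mathrm{Regret}_{\rm NS}(t)=0$ and $\mathrm{Regret}(t)\ge(H-2)t$.
- If $\pi_k$ picks it everywhere except at $s_k$, then $\mathrm{Regret}_{\rm NS}(t)=Ht$ and $\mathrm{Regret}(t)\le2t$.

A conversion must therefore change the learner.

**Notation.** The symbol $\lesssim$ hides absolute constants, $|x|$ is the Euclidean norm, and $\circ$ is the entrywise product.

## 3 Algorithm

Fix a learner $\mathsf L$, a horizon $T$, and $\epsilon,\delta\in(0,1]$.

### 3.1 Review: Simulation with queues

In a bandit problem, one can pull arms in batches, store the samples in queues, and hand them to $\mathsf L$ when it asks for them. In an MDP, the extra plays move the real agent away from the simulated one, and it may be unable to return to the state at which $\mathsf L$ needs its next sample.

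We therefore do not simulate $\mathsf L$. We use it only to certify that a certain Bayesian control problem has a small value.

### 3.2 A Bayes learner that pays for its switches

Let $c_0\le1$ be a small absolute constant, fixed in Appendix F. Set
$$\iota=\log\frac{8SAT}{\epsilon\delta},\qquad \beta=5S\iota,\qquad d=8SA\beta,\qquad \sigma=\frac{c_0\epsilon}{d^3},$$
$$m=\sigma^{-6},\qquad \omega=\sigma^{22},\qquad \kappa=\sigma^{23},\qquad B=\Big\lceil\frac4\kappa\Big\rceil\Big\lceil\log_2\frac{4T}{\epsilon\delta}\Big\rceil. \tag{1}$$

An *instance* is a triple $i=(M_i,c_i,t_i)$ with $t_i\in\{1,\dots,T\}$. Its normalized cost is
$$\bar c_i=\frac{c_i}{R_i},\qquad R_i=\delta+\max_{y\in\mathcal S}C_{t_i}(\mathsf L;M_i,c_i,y).$$
Thus $\mathsf L$ has expected normalized cost at most 1 from every state.

Fix a finite set $\mathcal I$ of instances. For weights $w\in\mathbb R_{\ge0}^{\mathcal I}$, a state $s$ and a real *clock* $u\ge0$, define
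$$J(w,s,u)=\min_{\mathsf B}\sum_iw_i\,\mathbb E^{\mathsf B}_{M_i,s}\sum_{k\ge1}\Big(\bar c_i(s_k,a_k)\mathbf 1\{u+k-1<t_i\}+\kappa\,\mathbf 1\{\pi_k\ne\pi_{k-1},\ u+k-1<T\}\Big). \tag{2}$$
The minimum is over all learners, and the first policy is also charged the fee $\kappa$. Only finitely many histories matter, so some deterministic learner attains the minimum.

**Algorithm 1.** *Input:* a prior $w$ on $\mathcal I$ and the initial state $s_1$.

1. Follow a deterministic learner that attains $J(w,s_1,0)$.
2. After the $B$-th switch, or after step $T$, keep the current policy forever.

### 3.3 Removing the prior

We will show that Algorithm 1 nearly matches $\mathsf L$ on average over any prior. The minimax theorem then gives one randomized $B$-switch learner that works for all instances in $\mathcal I$. A compactness argument extends this to all instances.

## 4 Main Results

**Theorem 1.** *Let $\mathsf L$ be any learner, $T\ge1$, and $\epsilon,\delta\in(0,1]$. There is a $B$-switch learner $\mathsf L'$, with*
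$$B\le\Big(\frac{SA}{\epsilon}\log\frac{8SAT}{\epsilon\delta}\Big)^{O(1)},$$
*such that for every MDP $M$, cost function $c$, initial state $s$ and time $t\le T$,*
$$C_t(\mathsf L';M,c,s)\le C_t(\mathsf L;M,c,s)+\epsilon\max_{y\in\mathcal S}C_t(\mathsf L;M,c,y)+\delta. \tag{3}$$

The proof is outlined in Section 5 and completed in the appendices. The number of switches depends on no diameter, mixing time, discount factor or smallest transition probability.

**Conversion between the regret metrics.** Taking $\delta=1$ and the gaps as costs gives the following result, proved in Appendix A.

**Corollary 1.** *For any $M$, $\gamma$ and $t\le T$, let $\mathcal R$ be the expected non-stationary regret of $\mathsf L$ at time $t$, maximized over the initial state. From every initial state, $\mathsf L'$ satisfies*
$$\mathbb E\,\mathrm{Regret}_{\rm NS}(t)\le(1+\epsilon)\mathcal R+4H^2,\qquad \mathbb E\,\mathrm{Regret}(t)\le(1+\epsilon)\mathcal R+(B+4)H^2 .$$

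**Leading constants.** With $\epsilon=1/\log T$, the number of switches remains polylogarithmic in $T$. Hence, for any class of MDPs on $\mathcal S\times\mathcal A$, the minimax non-stationary regret is attained with polylogarithmically many switches, up to a factor $1+o(1)$ and an additive $4H^2$. The same is true of every instance-dependent bound that holds from all initial states, including the constant in front of $\log T$. One does not need to know what these constants are.

**Other objectives.** The same $\mathsf L'$ serves all costs at once. Taking the average-reward gaps as costs covers average-reward regret in weakly communicating MDPs. Taking indicator functions covers the number of unsafe actions or the time spent in a trap.

**Computational and space complexity.** The construction is not efficient, and it does not preserve the memory footprint of $\mathsf L$. The polynomial is also large: (1) gives $B\lesssim(S^2A\iota)^{70}\epsilon^{-23}$, which we have not tried to optimize.

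**Necessity.** Each of $S$, $A$ and $\log T$ must appear in $B$, and the switching times cannot be fixed in advance.

**Theorem 2.** *Let $\epsilon=\delta=1$.*

*(a) Suppose that $S,A\ge2$ and that $T/(SA^2)$ exceeds a sufficiently large absolute constant. There is a learner $\mathsf L$ such that every $B$-switch learner satisfying (3) has $B\gtrsim SA\log(T/(SA^2))$.*

*(b) Suppose that $S=A=2$ and $T\ge2$. There is a learner $\mathsf L$ such that, if a learner satisfies (3) and can switch only at $B$ steps fixed in advance, then $B+1\ge T/44$.*

The proof is in Appendix G.

## 5 Analysis Overview

### 5.1 Additional notation

**Paths.** We write $e=(s,a)$ for a *pair*. An *edge* of this pair is a tuple $z=(s,a,r,s')$, and we write $z\in e$, $z^-=s$ and $z^+=s'$. Its probability in instance $i$ is $p_i(z)=P_i(s'\mid s,a)\mathbf 1\{r=r_i(s,a)\}$. For a path $h$ with $|h|$ edges and last state $s_h$, let $p_i(h)$ be the product of its edge probabilities.

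**Strategies.** A *strategy* $\mu$ is a randomized, history-dependent rule that either plays an action or stops. It must stop almost surely, and $\tau$ denotes its number of plays. It is *stationary* if all its plays follow one policy $\pi:\mathcal S\to\mathcal A$; its stopping rule may still be arbitrary.

In instance $i$, the strategy produces the path $h$ with probability $\mu(h)p_i(h)$, where $\mu(h)$ does not depend on $i$. Define
$$\mathcal T_\mu F(w,s,u)=\sum_iw_i\,\mathbb E_i^\mu\sum_{k=1}^\tau\bar c_i(e_k)\mathbf 1\{u+k-1<t_i\}+\sum_h\mu(h)\,F\big(w\circ p(h),s_h,u+|h|\big). \tag{4}$$
If $w$ is a prior and $F$ is positively homogeneous in $w$, this is the expected running cost plus the expected value of $F$ at the final posterior. By the tower property, inequalities of the form $F\le\mathcal T_\mu F+\text{error}$ can therefore be chained along consecutive pieces of a run. Later pieces may depend on earlier private coins, since these do not affect the posterior.

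**Counts.** Given a past trajectory of length $N\ge1$, let $n(z)$ and $n(e)$ be its edge and pair counts. Put $\hat p(z)=n(z)/n(e)$ for $z\in e$ when $n(e)>0$. The confidence set is
$$\mathcal C(n)=\Big\{i\in\mathcal I:\ \sum_{z\in e}n(z)\log\frac{\hat p(z)}{p_i(z)}\le\beta\ \text{ whenever } n(e)>0\Big\}.$$
Let $\rho(y,y')$ be the shortest-path distance between states when each observed edge $z$ has length $1/n(z)$ and may be crossed in either direction. Finally, put
$$\Lambda=\max\Big\{1,\ \sup_{\|w\|_1=1,\ s}J(w,s,0)\Big\},\qquad b_i=\Lambda+\mathbf 1\{N<t_i\}\sum_e\bar c_i(e)n(e),\qquad \|w\|_n=\sum_iw_ib_i .$$

### 5.2 Proof overview for Theorem 1

We begin with the elementary properties of $J$.

**Lemma 1.** *The function $J$ is nondecreasing, positively homogeneous and superadditive in $w$, and nonincreasing in $u$. It satisfies $0\le J\le\Lambda\|w\|_1$ and*
$$J(w+w',s,u)\le J(w,s,u)+2T\|w'\|_1/\delta. \tag{5}$$
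*For every stationary strategy $\mu$,*
$$J(w,s,u)\le\mathcal T_\mu J(w,s,u)+\kappa\|w\|_1. \tag{6}$$

Our goal is to extend (6) to arbitrary strategies. The first obstacle is that the state jumps at every step. We use the fact that a single trajectory supplies its own connectivity: if it has crossed an edge many times, it has also come back many times. So $J$ changes little across such an edge.

**Lemma 2.** *Let $w$ be supported on $\mathcal C(n)$ and let $u\ge N$.*

*(a) For all states $y,y'$,*
$$J(w,y',u)\le J(w,y,u)+\big(\kappa+d\rho(y,y')\big)\|w\|_n.$$

*(b) For every pair $e=(y,a)$ with $n(e)>0$ and every integer $j\ge1$,*
$$J(w,y,u)\le J(w,y,u+j)+\big(\kappa+dj/n(e)\big)\|w\|_n.$$

The next lemma is the core of the proof. It extends (6) to any strategy that at most doubles the counts, at the price of setting the clock back slightly.

**Lemma 3.** *Let $w$ be supported on $\mathcal C(n)$ and let $u\ge(1+2\sigma)N$. If the strategy $\mu$ plays each pair $e$ at most $\max\{n(e),1\}$ times, then*
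$$J(w,s,u)-\mathcal T_\mu J(w,s,u-2\sigma N)\lesssim\sigma d^2\|w\|_n .$$

To prove it, we smooth $J$ and cut the run at random into about $d/\omega$ short segments. On one segment, the smoothed objective equals the objective of an ordinary finite MDP, up to an error much smaller than $\omega$. That MDP has a stationary optimal policy, to which (6) applies.

The approximation uses three tools. Rarely seen edges end the segment and are treated exactly. The information carried by frequent edges is handled by a Taylor expansion. The movement along frequent edges is handled by Lemma 2(a).

We then chain Lemma 3 along the run of $\mathsf L$, and use Lemma 2(b) to recover the lost clock time. The total error is a small multiple of $\Lambda$, so the resulting inequality also bounds $\Lambda$.

**Lemma 4.** *We have $\Lambda\le2$. For every prior $w$ and state $s$,*
$$J(w,s,0)\le\sum_iw_i\frac{C_{t_i}(\mathsf L;M_i,c_i,s)}{R_i}+\frac\epsilon4 .$$

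Since $\Lambda\le2$, the Bayes learner can never expect more than $2/\kappa$ further switches. This justifies the truncation in Algorithm 1, and Theorem 1 follows (Appendix B).

## 6 Discussion

Slow, data-dependent switching between stationary policies loses almost nothing in a finite MDP, whatever the learner to be matched. In particular, one can design algorithms for the non-stationary regret and obtain the existence of algorithms for the stationary regret.

Several questions remain open. The right number of switches lies somewhere between $SA\log T$ and our large polynomial. We do not know whether the conversion can be made efficient or model-free, or whether it can preserve high-probability bounds. We also do not know whether the maximum over initial states in (3) can be removed.

## A The Two Regret Metrics: Proof of Corollary 1

We first prove a version in expectation of the comparison in Appendix A of Ji and Li (2023). Let $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$ and $G=\mathbb E\sum_{k\le t}\Delta(s_k,a_k)$. Put $U_k=\mathbb E[V^\star(s_k)-V^{\pi_k}(s_k)]\in[0,H]$. The Bellman equations give
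$$U_k=\mathbb E\Delta(s_k,a_k)+\gamma U_{k+1}+\gamma\,\mathbb E\big[V^{\pi_{k+1}}(s_{k+1})-V^{\pi_k}(s_{k+1})\big].$$
Summing over $k\le t$ shows that $|\mathbb E\,\mathrm{Regret}(t)-HG|\le(B+1)H^2$ for a $B$-switch learner.

The quantities $\mathbb E[V^\star(s_k)-V_k]$ obey the same recursion without the last term. Hence $|\mathbb E\,\mathrm{Regret}_{\rm NS}(t)-HG|\le H^2$ for every learner.

Theorem 1 with $c=\Delta/H$ and $\delta=1$ now gives, for $\mathsf L'$,
$$HG\le(1+\epsilon)(\mathcal R+H^2)+H^2\le(1+\epsilon)\mathcal R+3H^2.$$
Both claims follow. ∎

## B Proof of Theorem 1

**Step 1: truncation.** Let $\mathsf B$ attain $J(w,s,0)$ for a prior $w$, and draw the instance from $w$. After any history of length $k$ with positive probability, the remaining objective of $\mathsf B$ is at most $J$ at the current posterior, state and clock $k$. Otherwise its continuation could be improved.

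By Lemma 4, the conditional expected number of further switches up to step $T$ is therefore at most $2/\kappa$. By Markov's inequality, each further block of $\lceil4/\kappa\rceil$ switches is completed with conditional probability at most $1/2$. So $\mathsf B$ reaches $B$ switches with probability at most $\epsilon\delta/(4T)$.

The normalized cost of any run is at most $T/\delta$. Thus Algorithm 1, denoted $\mathsf B'$, satisfies
$$\sum_iw_i\,\frac{C_{t_i}(\mathsf B';M_i,c_i,s)-C_{t_i}(\mathsf L;M_i,c_i,s)}{R_i}\le\frac\epsilon2. \tag{7}$$

**Step 2: finitely many instances.** Consider the zero-sum game in which one player picks a deterministic $B$-switch learner and the other picks $(i,s)\in\mathcal I\times\mathcal S$. The payoff is the fraction in (7). The game is finite, because only finitely many histories are possible under $\mathcal I$; on other histories the learner keeps its policy.

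The learner observes $s$, so (7) provides a response to every mixed strategy of the opponent. By von Neumann's minimax theorem, some mixture of $B$-switch learners has payoff at most $\epsilon/2$ against every $(i,s)$. This mixture satisfies (3) on $\mathcal I$.

**Step 3: all instances.** Describe a learner by the probabilities that it chooses $\pi_1,\dots,\pi_k$ when shown a given sequence of observations, for all $k\le T$. The $B$-switch learners are the arrays with entries in $[0,1]$ that satisfy the marginalization equations and vanish on policy sequences with more than $B$ switches. Each condition involves finitely many entries, so these arrays form a compact set by Tychonoff's theorem.

Each inequality (3) is also a closed condition on finitely many entries. By Step 2, any finite family of these inequalities can be satisfied. Hence all of them can. ∎

## C Proof of Lemma 1

By (2), $J$ is a minimum of linear functions of $w$. Their coefficients lie in $[0,2T/\delta]$ and are nonincreasing in $u$. This gives every claim except (6).

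For (6), pay $\kappa$ and run $\mu$. When it stops with path $h$, continue with a learner that attains $J(w\circ p(h),s_h,u+|h|)$. ∎

## D Proof of Lemma 2

Here and in Appendix E we use the following standard fact (Puterman, 1994, Chapter 6). If every action of a finite MDP terminates the process with positive probability, then some deterministic stationary policy minimizes the expected total cost from every state, among all randomized history-dependent policies. Indeed, such a problem is equivalent to a discounted one.

A *trip* is a strategy that, before each intended play of a pair $e$, aborts with probability $1/(n(e)+1)$. Under any transition law,
$$\mathbb E[\text{number of plays of }e]=n(e)\,\mathbb P(\text{abort at }e). \tag{8}$$

**Step 1: trips in the empirical model.** Let $v(s)$ be the least probability, under $\hat p$, that a trip from $s$ aborts before reaching $y$. Then $v(y)=0$, and a stationary policy attains $v$.

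Fix $\lambda\in[0,1]$, let $\phi=\max\{v,\lambda\}$, and put
$$\Sigma_e(\phi)=\sum_{z\in e}n(z)\big(\phi(z^+)-\phi(z^-)\big).$$
For an observed pair $e=(s,a)$, optimality gives $v(s)\le1/(n(e)+1)+\sum_{z\in e}\hat p(z)v(z^+)$. The same inequality then holds for $\phi$, so $\Sigma_e(\phi)\ge-1$.

The counts come from one trajectory, so $\sum_e\Sigma_e(\phi)$ telescopes and is at most 1. Hence $\Sigma_e(\phi)\le SA$ for each $e$. Choosing $\lambda=v(s)$ gives
$$\sum_{z\in e}n(z)\big(v(z^+)-v(s)\big)_+\le SA. \tag{9}$$
Since $\Sigma_e(v)\ge-1$, the corresponding sum of negative parts is at most $SA+1$. Thus $|v(z^+)-v(z^-)|\le2SA/n(z)$ on every observed edge.

For (a), use the optimal trip from $y'$ to $y$. Under $\hat p$, it aborts with probability $\hat a\le2SA\,\rho(y,y')$.

For (b), play $a$ at $y$ and the optimal policy elsewhere, and stop at the $j$-th return to $y$. By (9), each loop aborts with probability at most $(1+SA)/n(e)$, so $\hat a\le2SAj/n(e)$. A successful trip takes at least $j$ steps.

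**Step 2: change of measure.** Let $a_i$ be the abort probability in an instance $i\in\mathcal C(n)$. By the chain rule and (8), the laws of the trip satisfy $\mathrm{KL}(\widehat{\mathbb P}\,\|\,\mathbb P_i)\le\beta\hat a$. Apply the variational inequality $\widehat{\mathbb E}g\le\mathrm{KL}(\widehat{\mathbb P}\,\|\,\mathbb P_i)+\log\mathbb E_i\exp(g)$ to $g=-\mathbf 1\{\text{abort}\}$. It gives $-\hat a\le\beta\hat a-a_i/2$, so $a_i\le4\beta\hat a$.

**Step 3: conclusion.** Apply (6) to the trip, and bound its three contributions.

- The running cost in instance $i$ is zero if $t_i\le N$, because $u\ge N$. Otherwise, by (8), it is at most $a_i\sum_e\bar c_i(e)n(e)$.
- Aborted paths contribute at most $\Lambda\sum_iw_ia_i$.
- By superadditivity and monotonicity, successful paths contribute at most $J(w,y,u)$ in case (a), and at most $J(w,y,u+j)$ in case (b).

Including the fee, the excess is at most $(\kappa+4\beta\hat a)\|w\|_n$. Since $d=8SA\beta$, both claims follow. ∎

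## E Proof of Lemma 3

Throughout, $n$ is fixed and only instances in $\mathcal C(n)$ are considered.

### Step 1: coordinates for the posterior

Call a pair *heavy* if $n(e)>1/\omega$. All instances give a heavy pair the reward that was observed, so it has $S$ possible edges. Call such an edge *frequent* if $n(z)\ge m$, and *rare* otherwise.

Let $Q$ denote either $\hat p$ or any $p_i$. Since the squared Hellinger distance is at most the KL divergence,
$$\sum_{z\in e}\Big(\sqrt{n(e)Q(z)}-\sqrt{n(z)}\Big)^2\le\beta. \tag{10}$$
As $m\ge4\beta$, it follows that
$$\Big|\sqrt{Q(z)/\hat p(z)}-1\Big|\le\sqrt{\beta/n(z)}\le\tfrac12\quad(z\text{ frequent}),\qquad Q(z)\le\frac{3m}{n(e)}\quad(z\text{ rare}). \tag{11}$$

We use a Euclidean space with a time coordinate $x_0$, one coordinate for each heavy pair, and one for each frequent edge. Its dimension is at most $d$.

For an edge $z$ of a heavy pair $e$, let $\xi(z)$ be the vector whose only nonzero coordinates are
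$$\xi(z)_0=\frac1N,\qquad \xi(z)_e=\frac m{n(e)},\qquad \xi(z)_{z'}=\frac{\mathbf 1\{z=z'\}-\hat p(z')}{\sqrt{n(z')}}\quad(z'\in e\text{ frequent}).$$
With $\ell_i(z)=\log(p_i(z)/\hat p(z))$, define $\theta_i$ by
$$\theta_{i,0}=0,\qquad \theta_{i,e}=\frac1m\sum_{z\in e\text{ frequent}}n(z)\ell_i(z),\qquad \theta_{i,z}=\sqrt{n(z)}\,\ell_i(z).$$
Direct substitution gives
$$p_i(z)=\hat p(z)\exp\langle\theta_i,\xi(z)\rangle\quad\text{for every frequent }z. \tag{12}$$

By (11), $|\theta_{i,z}|\le4\sqrt\beta$. Next, $n(z)\ell_i(z)\le n(e)p_i(z)-n(z)$ for every observed edge. Summing over the frequent edges of $e$ gives $m\theta_{i,e}\le Sm$. Summing over its observed rare edges, and using $\sum_{z\in e}n(z)\ell_i(z)\ge-\beta$, gives $m\theta_{i,e}\ge-\beta-3Sm$. Thus $|\theta_{i,e}|\le4S$, and therefore $|\theta_i|\le d$.

For every heavy pair $e$ we also have
$$|\xi(z)|\le\sigma,\qquad \Big|\sum_{z\in e}Q(z)\xi(z)\Big|\le\frac{3m}{n(e)},\qquad \sum_{z\in e}Q(z)|\xi(z)|^2\lesssim\frac S{n(e)}. \tag{13}$$
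The first bound holds because $|\xi(z)|\le2m\omega+\sqrt{2/m}$. For the second, (10) and (11) bound the norm of the edge coordinates of the mean by $\frac52\sqrt\beta/n(e)$. For the third, the variance is at most $\sum_{z\text{ frequent}}Q(z)/n(z)\le3S/n(e)$, and the squared mean is at most $9/n(e)$ because $m^2\omega\le1$.

### Step 2: smoothing

Let $Y$ be a random vector with independent coordinates. Each has a fixed smooth, symmetric, compactly supported density, rescaled to $[-\sigma/\sqrt d,\sigma/\sqrt d]$. Then $|Y|\le\sigma$. Define
$$\Xi_i=\frac{\exp\langle\theta_i,Y\rangle}{\mathbb E\exp\langle\theta_i,Y\rangle},\qquad \widetilde J(w,s,u)=\mathbb E\,J(w\circ\Xi,s,u+NY_0),\qquad \psi_i(u)=\mathbb P(u+NY_0<t_i).$$
The denominator of $\Xi_i$ lies in $[1,\exp(\sigma d)]$. Let $\widetilde{\mathcal T}_\mu$ be the operator (4) with $\psi_i(u+k-1)$ in place of the indicator.

Until Step 6, assume only that $u\ge(1+\sigma)N$. Each $\Xi_i$ has mean 1 and is independent of $Y_0$. Averaging (6) over $Y$ therefore gives
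$$\widetilde J(w,s,u)\le\widetilde{\mathcal T}_\mu\widetilde J(w,s,u)+\kappa\|w\|_1\quad\text{for stationary }\mu. \tag{14}$$
By Lemma 1,
$$\exp(-2\sigma d)\,J(w,s,u+\sigma N)\le\widetilde J(w,s,u)\le\exp(\sigma d)\,J(w,s,u-\sigma N). \tag{15}$$

Put $w^x_i=w_i\exp\langle\theta_i,x\rangle$ and $W(x)=\|w^x\|_n$. The function $W$ is convex, and it changes by at most a constant factor over distance $2\sigma$.

Suppose that a locally bounded measurable function $f$ satisfies $|f|\le\alpha W$ on the ball of radius $\sigma$ around $x$. Differentiating the density of $Y$ gives, in operator norm,
$$\big\|\nabla^j\,\mathbb Ef(x+Y)\big\|\lesssim\alpha\,(d/\sigma)^j\,W(x)\qquad(j\le3). \tag{16}$$
Indeed, each partial derivative costs a factor $O(\sqrt d/\sigma)$, and a unit vector has $\ell_1$ norm at most $\sqrt d$.

### Step 3: segments

Let $q_e=\min\{1,1/(\omega n(e))\}$, with $q_e=1$ if $n(e)=0$. A *segment* is a strategy subject to two rules:

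- each intended play of $e$ is cancelled with probability $q_e$, and a cancellation stops the segment;
- the segment stops immediately after any rare edge.

It is otherwise arbitrary and may also stop voluntarily. Only heavy pairs are ever played in a segment.

Let $X_k=\sum_{j\le k}\xi(z_j)$. Let $s$ and $s'$ be the first and last states, and let $\mathcal E$ be the event that no rare edge occurs. We claim that under every $Q$,
$$\mathbb E|X_\tau|^2\lesssim S\omega,\qquad \mathbb E\sum_{k\le\tau}\frac{|X_{k-1}|}{n(e_k)}\lesssim\sqrt S\,\omega^{3/2},\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\,\rho(s,s')^2\big]\lesssim\frac{S^2\omega}m. \tag{17}$$

To prove this, let $Z=\sum_{k\le\tau}1/n(e_k)=\omega\sum_{k\le\tau}q_{e_k}$. The running product $\prod_k(1-q_{e_k})^{-1}$, set to zero at a cancellation, is a nonnegative martingale with mean 1. The maximal inequality gives $\mathbb P(Z\ge\omega\lambda)\le\exp(-\lambda)$. Hence $\mathbb EZ\le\omega$ and $\mathbb EZ^2\le2\omega^2$.

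For the first bound, split $X_\tau$ into its drift and martingale parts. By (13), $\mathbb E|X_\tau|^2\lesssim m^2\mathbb EZ^2+S\,\mathbb EZ\lesssim S\omega$.

For the second, the left side is at most $\omega$ times the expected sum of $q_e|X|$ over all intended plays. That expected sum equals $\mathbb E[|X_\tau|\mathbf 1\{\text{cancellation}\}]$, which is $O(\sqrt{S\omega})$.

For the third, erase the loops of the path. On $\mathcal E$, at most $S$ edges remain, all frequent. By Cauchy–Schwarz,
$$\mathbf 1_{\mathcal E}\,\rho(s,s')^2\le\frac Sm\sum_{k\le\tau}\frac{\mathbf 1\{z_k\text{ frequent}\}}{n(z_k)}.$$
By (11), the sum has expectation at most $3S\,\mathbb EZ$. This proves (17).

### Step 4: linearizing a segment

Fix $(w,s,u)$. For $x$ with $x_0\ge0$, define
$$F(x)=\widetilde J(w^x,s,u+Nx_0),\qquad D(x,y)=\widetilde J(w^x,y,u+Nx_0)-F(x).$$
For a heavy pair $e$, define
$$\begin{aligned}g_e(x)={}&\sum_iw_i^x\,\bar c_i(e)\,\psi_i(u+Nx_0)+\sum_{z\in e\text{ rare}}\widetilde J\big(w^x\circ p(z),z^+,u+Nx_0+1\big)\\&+\sum_{z\in e\text{ frequent}}\hat p(z)F\big(x+\xi(z)\big)-F(x).\end{aligned}$$
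Then every segment $\nu$ satisfies the exact identity
$$\widetilde{\mathcal T}_\nu\widetilde J(w,s,u)=F(0)+\widehat{\mathbb E}^\nu\Big[\sum_{k\le\tau}g_{e_k}(X_{k-1})+\mathbf 1_{\mathcal E}D(X_\tau,s')\Big], \tag{18}$$
where $\widehat{\mathbb E}$ is expectation under $\hat p$.

To see this, note from (12) that a path $h$ of $k$ frequent edges has $w\circ p(h)=\hat p(h)\,w^{X_k}$. So the first term of $g_e$ accounts for the running cost, and the second accounts for the paths that end with a rare edge. The remaining paths contribute $\widehat{\mathbb E}[\mathbf 1_{\mathcal E}(F(X_\tau)+D(X_\tau,s'))]$. Finally,
$$\mathbf 1_{\mathcal E}F(X_\tau)=F(0)+\sum_{k\le\tau}\big(\mathbf 1\{z_k\text{ frequent}\}F(X_k)-F(X_{k-1})\big),$$
and taking conditional expectations gives the last line of $g_e$. All sums are integrable, because $\tau$ has geometric tails under every $Q$.

We next show that
$$|\nabla g_e(x)|\lesssim\Big(\frac d\sigma\Big)^3\frac{Sm}{n(e)}W(x),\qquad |\nabla D(x,y)|\lesssim\frac d\sigma\big(\kappa+d\rho(s,y)\big)W(x). \tag{19}$$
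All clocks involved are at least $N$. The bound on $D$ thus follows from (16) and Lemma 2(a), applied in both directions. For $g_e$ we treat the terms in turn.

- In the first term, instances with $t_i\le N$ contribute nothing. The others satisfy $\bar c_i(e)\le b_i/n(e)$. Moreover, $|\theta_i|\le d$ and $N|\psi_i'|\lesssim d/\sigma$.
- By (11), each rare summand is the smoothing of a function bounded by $3mW/n(e)$. So (16) applies.
- The gradient of the last line equals
$$\sum_{z\in e}\hat p(z)\big(\nabla F(x+\xi(z))-\nabla F(x)\big)-\sum_{z\in e\text{ rare}}\hat p(z)\nabla F(x+\xi(z)).$$
By (16), the difference in the first sum is $\nabla^2F(x)\xi(z)+O\big((d/\sigma)^3|\xi(z)|^2W(x)\big)$, so (13) bounds that sum. The second sum is bounded by (11) and (16).

This proves (19).

Now freeze the first arguments in (18), and define
$$\Gamma(\nu)=F(0)+\widehat{\mathbb E}^\nu\Big[\sum_{k\le\tau}g_{e_k}(0)+\mathbf 1_{\mathcal E}D(0,s')\Big].$$
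To compare this with (18), integrate (19) along the line from $0$ to $x$. On that line, $W\le W(0)+W(x)$ by convexity. By (12), an expectation under $\hat p$ weighted by $W(X_{k-1})$, or by $\mathbf 1_{\mathcal E}W(X_\tau)$, equals the combination $\sum_iw_ib_i\,\mathbb E_i$ of the corresponding expectations without the factor $W$. Since (17) holds under every $Q$, Cauchy–Schwarz yields
$$\begin{aligned}\big|\widetilde{\mathcal T}_\nu\widetilde J(w,s,u)-\Gamma(\nu)\big|&\lesssim\Big[\Big(\frac d\sigma\Big)^3S^{3/2}m\,\omega^{3/2}+\frac d\sigma\Big(\kappa+dS\sqrt{\frac\omega m}\Big)\sqrt{S\omega}\Big]\|w\|_n\\&\lesssim\sigma d\,\omega\,\|w\|_n.\end{aligned} \tag{20}$$
The last step uses (1), $S^{3/2}\le d$ and $d^3\le1/\sigma$.

### Step 5: replacing a segment by a stationary one

The quantity $\Gamma(\nu)-F(0)$ is the expected total cost of $\nu$ in the following finite MDP on $\mathcal S$.

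- Stopping at $y$ costs $D(0,y)$.
- Choosing $e=(y,a)$ terminates at cost $D(0,y)$ with probability $q_e$. Otherwise it costs $g_e(0)$ and draws an edge from $\hat p$. The process moves along the edge if it is frequent, and terminates if it is rare.

Every action terminates with positive probability. Hence some stationary segment $\nu^\star$ minimizes $\Gamma$. Apply (14) to $\nu^\star$, and apply (20) to both $\nu^\star$ and $\nu$. Since $\kappa=\sigma\omega$, we obtain
$$\widetilde J(w,s,u)-\widetilde{\mathcal T}_\nu\widetilde J(w,s,u)\lesssim\sigma d\,\omega\,\|w\|_n\quad\text{for every segment }\nu. \tag{21}$$

### Step 6: chaining the segments

Now let $\mu$ and $u$ be as in the lemma. Mark each play of a pair $e$ independently with probability $q_e$. Cut the run before and after each marked play, and after each rare edge. Conditionally on the past, each piece is either a segment or a single marked play, and a single play is a stationary strategy.

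In any instance, the expected number of marks is at most $SA/\omega$. By (11), the expected number of rare edges is at most $3S^2Am$. So the expected number of pieces is at most $d/\omega$.

Apply (21) or (14) to the pieces in order, starting at clock $u-\sigma N$. The weights remain supported on $\mathcal C(n)$ and the clock only increases, so these inequalities stay applicable. We get
$$\widetilde J(w,s,u-\sigma N)-\widetilde{\mathcal T}_\mu\widetilde J(w,s,u-\sigma N)\lesssim\sigma d\,\omega\sum_iw_ib_i\,\mathbb E_i[\text{number of pieces}]\le\sigma d^2\|w\|_n .$$
Finally, use (15) at both ends, together with $\psi_i(u')\le\mathbf 1\{u'-\sigma N<t_i\}$. This replaces the left side by $J(w,s,u)-\mathcal T_\mu J(w,s,u-2\sigma N)$, at an extra cost of $O(\sigma d\Lambda\|w\|_1)$. ∎

## F Proof of Lemma 4

Draw the instance from $w$, and run $\mathsf L$ from $s$ for $T$ steps. Let $n$ and $N$ denote the current counts and the elapsed time.

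**Step 1: cutting the run.** For each power of two $\ell\ge1/\sigma$, let *checkpoint $\ell$* be the first time before the end of the run at which some pair at the current state has count at least $\ell$. Until then no count exceeds $\ell$, so $N\le SA\ell$.

From the first checkpoint on, cut the run at each checkpoint and whenever the count of a pair reaches a power of two. This gives at most $(SA+1)(1+\log_2T)\le d$ *phases*. A phase that starts with counts $n$ plays each pair $e$ at most $\max\{n(e),1\}$ times.

**Step 2: chaining.** Starting from $J(w,s,0)$, apply the following bounds along the run.

1. Before the first checkpoint, apply (6) to each step. There are at most $2SA/\sigma$ such steps.
2. At the start of each phase, remove the weight outside $\mathcal C(n)$ using (5).
3. If the phase starts at checkpoint $\ell$, advance the clock by $j=\lceil4\sigma dSA\ell\rceil$ using Lemma 2(b).
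4. Apply Lemma 3 to the phase. At its end, restore the removed weights, which can only increase the bound.

Each phase between checkpoints $\ell$ and $2\ell$ sets the clock back by $2\sigma N\le4\sigma SA\ell$, and there are at most $d$ such phases. So the clock never falls behind the true time, and the conditions on $u$ in Lemmas 2 and 3 hold.

For the same reason, the running costs charged are at most the true normalized costs of $\mathsf L$. At the end of the run the clock is at least $T$, where $J$ vanishes.

**Step 3: summing the errors.** Item 1 costs at most $2SA\kappa/\sigma\le\sigma$.

For item 2 we use the method of types (Cover and Thomas, 2006, Theorem 11.2.1). It states that the empirical distribution $\hat p$ of $k$ independent draws from a distribution $p$ on $S$ points satisfies
$$\mathbb P\big(k\,\mathrm{KL}(\hat p\,\|\,p)>\beta\big)\le(k+1)^S\exp(-\beta).$$
Generate the successive outcomes of each pair in advance, and take a union bound over pairs and $k\le T$. The true instance then ever leaves $\mathcal C(n)$ with probability at most $SAT(T+1)^S\exp(-\beta)$. There are at most $T$ phases, so item 2 costs at most
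$$\frac{2T}{\delta}\cdot T\cdot SAT(T+1)^S\exp(-\beta)\le\frac{\epsilon}{16}.$$

For items 3 and 4, note that at every time
$$\mathbf 1\{N<t_i\}\sum_e\bar c_i(e)n(e)\le\sum_{k\le t_i}\bar c_i(e_k),$$
and the right side has expectation at most 1 in instance $i$. So at the start of any given phase, the posterior has expected $\|\cdot\|_n$ at most $\Lambda+1\le2\Lambda$.

Item 3 is used $O(\iota)$ times, each with coefficient $O(\sigma d^2SA)$. Item 4 is used at most $d$ times, each with coefficient $O(\sigma d^2)$. Together they cost $O(\sigma d^3\Lambda)=O(c_0\epsilon\Lambda)$.

None of the hidden constants depends on $c_0$. For a small enough $c_0$, we therefore have
$$J(w,s,0)\le\sum_iw_i\frac{C_{t_i}(\mathsf L;M_i,c_i,s)}{R_i}+\frac{\epsilon\Lambda}8 .$$
The sum is at most 1, and $\Lambda$ is finite. Taking the supremum over $w$ and $s$ gives $\Lambda\le1+\Lambda/8$. Hence $\Lambda\le2$, and the lemma follows. ∎

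## G Proof of Theorem 2

**Part (a).** Consider MDPs on the states $1,\dots,S$ with zero rewards. At each state $j<S$, one *exit action* moves to $j+1$ with probability $p_j$. All other transitions are self-loops.

Let $\mathsf L$ cycle through the actions. From any initial state, it spends at most $A/p_j$ steps at $j$ in expectation. A learner satisfying (3) therefore spends at most $3A/p_j$ of its first $T$ steps at $j$, in expectation. We start this learner at state 1.

In the *base MDP*, every exit action is action 1 and every $p_j$ equals $p=600SA/T$. Let $\mathcal G_j$ be the event that state $j$ is reached in fewer than $T/2$ steps. By Markov's inequality, it has probability at least $0.99$, whatever the parameters at state $j$.

Fix $j<S$ and an integer $t$ with $60A\le t\le1/(2p)$. Let $\mathbb Q$ be the law of the run when $p_j$ is changed to 0. Let $K_a$ count the plays of action $a$ in the first $t$ steps at $j$.

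Now consider instead the MDP in which the exit action at $j$ is $a$ and $p_j=60A/t$. By Markov's inequality, the probability that $\mathcal G_j$ occurs and there is no exit in the next $t$ plays is at most $1/20$. This probability equals
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal G_j}(1-60A/t)^{K_a}\big]\ge\tfrac12\,\mathbb Q\big(\mathcal G_j,\ K_a\le t/(120A)\big).$$
Hence $\mathbb Q(\mathcal G_j,\ K_a>t/(120A))\ge0.89$ for every $a$.

At most $0.12A$ actions can be played more than $t/(120A)$ times in the first $t/1000$ steps at $j$. So under $\mathbb Q$, the expected number of switches on $\mathcal G_j$ during steps $(t/1000,t]$ at $j$ is at least $0.77A-1\ge A/4$.

In the base MDP, each such path keeps at least a fraction $1-pt\ge1/2$ of its probability. The expected number of switches in this window is thus at least $A/8$. Summing over $j<S$ and over $t=60A\cdot1000^k\le T/(1200SA)$ proves the claim.

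**Part (b).** State 1 gives no reward, and under either action it moves to the absorbing state 2 with probability $1/T$. At state 2, one action has reward 1 and the other has reward 0. This gives two MDPs. In each, let $c$ be the indicator of the unrewarded action at state 2.

Let $\mathsf L$ try one action at state 2 and then keep the better one. Its cost is at most 1 from either initial state, so (3) requires a cost of at most 3.

Start the other learner at state 1. For each $k\in\{2,\dots,T\}$, the first visit to state 2 happens at step $k$ with probability at least $1/(\mathrm eT)$. The policy $\pi_k$ is then chosen without any information about the MDP, and it is wrong in one of the two. It stays in force for the $L_k$ steps that remain before the next permitted switch or the end of the run.

There are at most $B+1$ blocks, so $\sum_{k\ge2}L_k\ge T^2/(2(B+1))-T$. The average cost over the two MDPs is therefore at least $T/(11(B+1))-1$. This is at most 3 only if $B+1\ge T/44$. ∎
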